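# Convergence and Divergence of Nesterov's Method with Batch Updating: The Thresholds 1/2, 1/3, 1/4 and 1/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction $\rho$ of the gradient components Nesterov's method must use at each step, when the components are chosen at random and measured without error. For $\rho\le1/4$, the expected error grows exponentially for *every* smooth strongly convex function and *every* step size. For quadratic functions the exact threshold is $1/3$, and above it the $O(1/t^2)$ rate survives. Both facts follow from one theorem involving the symmetry of the Bregman divergence. Sample paths have a different threshold. With Bernoulli updating, small steps and $\rho<1/5$, they diverge almost surely on every positive definite quadratic, and $1/5$ is sharp. Finally, for each $\rho<1/2$ and each step size, we construct a strongly convex function on which Bernoulli updating diverges in the mean. Below $1/2$, the best tuned worst-case rate is therefore $1/T$, up to a logarithm.

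## 1 Introduction

### 1.1 Scope of the Paper

Reddy and Vidyasagar [1] proved that steepest descent converges under several batch updating options. In their Option 4, each component of the gradient is kept with probability $\rho$ and divided by $\rho$. Any fixed $\rho>0$ will do for steepest descent. They left momentum methods out of their theory, and reported that Nesterov's method failed in noisy experiments, some of which used $\rho=0.2$.

Here we remove the measurement noise and ask whether the choice of components can cause failure by itself. Is there a fraction below which no objective function and no step size can rescue the method? There is, and it is one of four absolute constants that govern the problem.

| Threshold | Behavior |
|---|---|
| $1/2$ | Below it, acceleration is lost on the class of smooth convex functions (Theorems 3 and 4). |
| $1/3$ | Above it, all convex quadratics are accelerated. At or below it, all positive definite ones diverge in the mean (Theorem 1). |
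| $1/4$ | At or below it, all smooth strongly convex functions diverge in the mean (Theorem 1). |
| $1/5$ | Below it, all positive definite quadratics diverge almost surely for small steps. Above it, the diagonal ones converge (Theorem 2). |

## 2 Literature Review

**Batch updating with momentum:** Sufficient conditions for convergence are given in [2, 3]. Accelerated coordinate methods [7] work for any sampling rate, but they alter Nesterov's iteration [4] by adding a second step size.

**Multiplicative noise:** Batch updating produces an unbiased error of variance $\sigma^2\|\nabla J\|^2$, where $\sigma^2=(1-\rho)/\rho$. The closest result is due to Gupta, Siegel and Wojtowytsch [5]. They prove the $O(1/t^2)$ rate for $\sigma<1$, that is, for $\rho>1/2$, and observe divergence numerically for larger noise.

**Techniques used here:** Our assumption (J3) restates the symmetry coefficient of Bauschke, Bolte and Teboulle [12]. Lemma 1 modifies the usual Lyapunov function for Nesterov's method [13]. Theorem 2 uses a weak-noise expansion of the kind known for random oscillators [14]. Lemma 4 is a version of smooth convex interpolation [15]. Counterexamples that are locally quadratic along a prescribed orbit appear in [16] for the Heavy Ball method.

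**Similar works:**

1. [5] gives no guarantee for Nesterov's iteration when $\rho\le1/2$.
2. [6, Appendix J] shows that the classical proof fails for sketched gradients, and notes that this is not an impossibility result.
3. [8, 9] show non-acceleration or divergence on particular quadratics with sampled data.
4. [10, 11] derive second-moment stability conditions for quadratic models with constant momentum.

We know of no published result giving the threshold $1/4$ or $1/5$, or showing that Bernoulli updating attains the threshold $1/2$.

## 3 A General Threshold Theorem

### 3.1 Various Assumptions

Let $J:\mathbb R^d\to\mathbb R$ and $D(x,y)=J(x)-J(y)-\langle\nabla J(y),x-y\rangle$.

- **(J1).** $J$ is convex, has a minimizer $\theta^*$, and has an $L$-Lipschitz gradient. We write $\bar J=J-J(\theta^*)$.
- **(J2).** $J$ is $\mu$-strongly convex for some $\mu>0$.
- **(J3).** For a given $\kappa\in[0,1/2]$, we have $D(x,y)\ge\kappa[D(x,y)+D(y,x)]$ for all $x,y$.

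**Example 1.** Every convex function satisfies (J3) with $\kappa=0$, and every convex quadratic does so with $\kappa=1/2$. Under (J1) and (J2) one may take $\kappa=\mu/(\mu+L)$.

The algorithm has a constant step size $\alpha>0$, a deterministic start $\theta_{-1}=\theta_0$, and momentum $\beta_0=0$, $\beta_t=(t-1)/(t+2)$ for $t\ge1$:
$$y_t=\theta_t+\beta_t(\theta_t-\theta_{t-1}),\qquad \theta_{t+1}=y_t-\alpha\hat g_t. \tag{1}$$
Put $g_t=\nabla J(y_t)$, and let $E_t$ denote expectation given the history before $\hat g_t$ is drawn. For a fixed $\rho\in(0,1)$ we assume:

- **(D1).** $E_t\hat g_t=g_t$.
- **(D2).** $E_t\|\hat g_t\|^2=\|g_t\|^2/\rho$.

Throughout, $\sigma^2=(1-\rho)/\rho$. The letters $c,C$ denote positive constants that may change between lines.

### 3.2 Theorem Statement

**Theorem 1.** *Suppose (J1), (J3), (D1) and (D2) hold.*

1. *If $\rho>1/(2+2\kappa)$, there are $h_0,C>0$, depending only on $\rho$ and $\kappa$, such that $\alpha L\le h_0$ implies*
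$$E\bar J(\theta_t)\le\frac{C\|\theta_0-\theta^*\|^2}{\alpha t^2},\qquad t\ge1 .$$
*In particular, $\bar J(\theta_t)\to0$ almost surely.*

2. *If (J2) holds and $\rho\le1/(4-2\kappa)$, then for every $\alpha>0$ and every $\theta_0\ne\theta^*$,*
$$\liminf_{t\to\infty}t^{-1}\log E\bar J(\theta_t)>0 .$$

For $\kappa=0$ the two bounds on $\rho$ are $1/2$ and $1/4$. For $\kappa=1/2$ both equal $1/3$. The test function of [1] is smooth and strongly convex, so at $\rho=0.2$ iteration (1) diverges on it in the mean even with perfect measurements.

### 3.3 Proof of the Threshold Theorem

Replace $J$ by $\alpha J$ and translate. Then $\alpha=1$, $\theta^*=0$, $J(0)=0$, and $\nabla J$ is $h$-Lipschitz with $h=\alpha L$. With $p_t=y_t-\theta_t$,
$$\theta_{t+1}=y_t-\hat g_t,\qquad p_{t+1}=\beta_{t+1}(p_t-\hat g_t),\qquad y_{t+1}=\theta_{t+1}+p_{t+1}. \tag{2}$$
A nonnegative function $\varphi$ with $h$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\le2h\varphi$. Hence $\sqrt\varphi$ is $\sqrt{h/2}$-Lipschitz.

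**Lemma 1.** *For $w\in[0,1)$ define*
$$a_t=\tfrac{t+2}2,\qquad A_t=(1-w)\tfrac{t(t+2)}4,\qquad A_t'=w\tfrac{(t+1)(t+2)}4,$$
$$z_t=\theta_t+a_tp_t,\qquad B_t=D(\theta_t,y_t),\qquad V_t=\tfrac12\|z_t\|^2+A_tJ(\theta_t)+A'_tJ(y_t).$$
*Then, with $e_t=a_t^2/(2\rho)-A_{t+1}-(1+\beta_{t+1})A'_{t+1}$,*
$$E_tV_{t+1}\le V_t-A_tB_t+e_t\|g_t\|^2+A_{t+1}E_tD(\theta_{t+1},y_t)+A'_{t+1}E_tD(y_{t+1},y_t). \tag{3}$$

*Proof.* We have $z_{t+1}=z_t-a_t\hat g_t$, $z_t=y_t+(a_t-1)p_t$, and $\langle g_t,y_t\rangle\ge J(y_t)$. Therefore
$$\begin{aligned}
\tfrac12E_t\|z_{t+1}\|^2&\le\tfrac12\|z_t\|^2-a_tJ(y_t)-a_t(a_t-1)\langle g_t,p_t\rangle+\tfrac{a_t^2}{2\rho}\|g_t\|^2,\\
E_tJ(\theta_{t+1})&=J(y_t)-\|g_t\|^2+E_tD(\theta_{t+1},y_t),\\
E_tJ(y_{t+1})&=J(y_t)+\beta_{t+1}\langle g_t,p_t\rangle-(1+\beta_{t+1})\|g_t\|^2+E_tD(y_{t+1},y_t).
\end{aligned}$$
Add these with weights $1,A_{t+1},A'_{t+1}$, and use
$$A_t+\beta_{t+1}A'_{t+1}=a_t(a_t-1),\qquad A_{t+1}+A'_{t+1}-A'_t-a_t\le A_t,$$
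together with $J(y_t)-J(\theta_t)-\langle g_t,p_t\rangle=-B_t$. ∎

**Lemma 2.** *Define*
$$G(y,p)=J(y)+\tfrac{1-\kappa}2\|p\|^2+\tfrac\kappa2\|p-\nabla J(y)\|^2 .$$
*Let $\hat g$ satisfy (D1) and (D2) for $g=\nabla J(y)$. Put $p'=p-\hat g$, $y'=y+p-2\hat g$ and $g'=\nabla J(y')$. Then*
$$EG(y',p')\ge G(y,p)+\left(\tfrac1{2\rho}-2+\kappa\right)\|g\|^2+\tfrac\kappa2E\|g'-g\|^2. \tag{4}$$

*Proof.* Since $y'-y=p-2\hat g=p'-\hat g$, assumption (J3) gives
$$J(y')\ge J(y)+(1-\kappa)\langle g,p-2\hat g\rangle+\kappa\langle g',p'-\hat g\rangle .$$
Add $\frac12\|p'\|^2-\kappa\langle g',p'\rangle+\frac\kappa2\|g'\|^2$ to both sides and take expectations. The result is (4) with the extra term $-\kappa E\langle g',\hat g-g\rangle$ on the right. That term is nonnegative, because $y'=Ey'-2(\hat g-g)$ and $\nabla J$ is monotone. ∎

**Proof of Theorem 1.**

**Item 1:** If $\rho>1/2$, take $w=0$. Otherwise take $w$ with $1/(2\rho)-1<w<\kappa$. In both cases
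$$e_t/a_t^2\to 1/(2\rho)-1-w<0 .$$
We have $D(\theta_{t+1},y_t)\le\frac h2\|\hat g_t\|^2$. When $w>0$, apply (J3) and the Lipschitz property of $\sqrt{D(\cdot,y_{t+1})}$ to get, for any $\delta>0$,
$$D(y_{t+1},y_t)\le\tfrac{1-\kappa}\kappa D(y_t,y_{t+1})\le\tfrac{1-\kappa}\kappa\left[(1+\delta)B_{t+1}+(1+\delta^{-1})\tfrac h2\|\hat g_t\|^2\right].$$
Now $A'_t/A_t\to w/(1-w)<\kappa/(1-\kappa)$. We can therefore choose $\delta$, then $t_*$ and $h_0\le1/8$, so that (3) yields
$$E[V_{t+1}-A_{t+1}B_{t+1}]\le E[V_t-A_tB_t],\qquad t\ge t_*,\ h\le h_0 .$$

Put $\bar V_t=\max_{s\le t}EV_s$. Since $\theta_{t+1}=\theta_t+(z_{t+1}-\theta_t)/a_t$, the point $\theta_t$ is a deterministic convex combination of $z_0,\dots,z_t$. Thus
$$E[A_tB_t]\le\tfrac h2E\|z_t-\theta_t\|^2\le4h\bar V_t\le\bar V_t/2 .$$
It follows that $\bar V_t\le2\bar V_{t_*}$. Finitely many applications of (2) give $\bar V_{t_*}\le C\|\theta_0\|^2$, which proves the rate. The rate is summable, so convergence is also almost sure.

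**Item 2:** By Example 1 we may increase $\kappa$ so that it is positive. Constants may now depend on $J$ and $\alpha$. The function $G$ is comparable to $\|y\|^2+\|p\|^2$, and strong convexity gives
$$E\|g'-g\|^2\ge c\left(\|p-2g\|^2+4\sigma^2\|g\|^2\right)\ge cG(y,p).$$
Let $G_t=G(y_t,p_t)$, and apply Lemma 2 at $(y_t,p_t)$. By (2),
$$(y_{t+1},p_{t+1})=(y',p')-(1-\beta_{t+1})(p',p').$$
Also $|G(u)-G(u')|\le C(\|u\|+\|u'\|)\|u-u'\|$. Hence
$$EG_{t+1}\ge\left(1+c-\tfrac C{t+1}\right)EG_t .$$

Taking conditional variances shows that $E\|y_{t+1}\|^2$ and $E\|\theta_{t+1}\|^2$ are both at least $\sigma^2E\|g_t\|^2\ge cE\|y_t\|^2$. So $EG_t$ never vanishes, and it grows exponentially. Finally, $p_t=y_t-y_{t-1}+\hat g_{t-1}$ gives
$$EG_t\le C\left(E\|y_t\|^2+E\|y_{t-1}\|^2\right)\le CEJ(\theta_{t+1}).\qquad∎$$

## 4 Thresholds for the Batch Updating Options

### 4.1 The Options

We keep the numbering of [1], in which Option 1 is the full gradient. Each option below satisfies (D1) and (D2).

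**Option 2:** One uniformly chosen component is kept and multiplied by $d$, so $\rho=1/d$. By Theorem 1, the mean diverges on every smooth strongly convex function once $d\ge4$.

**Option 3:** The average of $k$ independent copies of Option 2 is used, so $1/\rho=1+(d-1)/k$.

**Option 4:** Here $\hat g_t=\rho^{-1}v_{t+1}\circ g_t$, where the masks $v_t$ have independent Bernoulli$(\rho)$ entries and $\circ$ is the componentwise product. The rest of the paper concerns this option. We write $\xi_{t}=v_{t}/\rho-\mathbf 1$.

### 4.2 Convergence and Divergence Theorems

**Theorem 2.** *Let $J(\theta)=\frac12\theta^\top\Omega^2\theta$ with $\Omega$ symmetric positive definite. The following hold almost surely, for all $\alpha<\alpha_0(\Omega,\rho)$ and all $\theta_0\neq0$.*

1. *If $\rho<1/5$, then $\|\theta_t\|+\|\theta_{t-1}\|\to\infty$ exponentially.*
2. *If $\Omega$ is diagonal and $\rho>1/5$, then $\theta_t\to0$ exponentially.*
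3. *Suppose the eigenvalues of $\Omega$ are rationally independent, and every entry of its unit eigenvectors has square at most $\delta<1$. Then the conclusion of Item 1 holds for $\rho<(1-\delta)/(3-\delta)$.*

Thus, between $1/5$ and $1/3$, the fate of a sample path depends on how the eigenvectors are aligned with the coordinates.

**Theorem 3.** *Let $\rho<1/2$. There are $c,C>0$, depending only on $\rho$, with the following property. Given $\alpha,L>0$, put $\bar h=\min\{\alpha L,1\}$. In every sufficiently large dimension $d$, there are $J$ satisfying (J1) and (J2), and $\theta_0$ with $\|\theta_0-\theta^*\|=1$, such that for all $T$,*
$$\Pr\left\{\bar J(\theta_t)\ge\frac c\alpha\bar h^{C}e^{c\bar ht}\ \text{ for }1\le t\le T\right\}\ge(1-e^{-c'd})^T .$$
*Here $c'>0$ depends only on $\rho$ and $\bar h$. In particular, for large $d$, $E\bar J(\theta_t)\ge(c/\alpha)\bar h^Ce^{c\bar ht/2}$ for all $t\ge1$.*

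**Theorem 4.** *Let $W_T=\inf_{\alpha>0}\sup E\bar J(\theta_T)$, where the supremum is over all $d$, all $J$ satisfying (J1) with $L=1$, and $\|\theta_0-\theta^*\|\le1$. If $\rho<1/2$, then for large $T$,*
$$\frac c{T\log T}\le W_T\le\frac CT .$$

For comparison, $W_T=O(1/T^2)$ when $\rho>1/2$.

### 4.3 Analysis of Quadratic Functions

For a unit vector $\psi\in\mathbb C^d$, let $u(\tau)=\operatorname{Re}(e^{i\tau\Omega}\psi)$. Write $\operatorname{Av}$ for the long-run average over $\tau$, and put $S(\psi)=\operatorname{Av}\sum_ju_j^2\dot u_j^2$.

**Lemma 3.** *We have $\operatorname{Av}\|\dot u\|^2=\frac12\|\Omega\psi\|^2$ and $S\le\frac18\|\Omega\psi\|^2$, with equality when $d=1$. Under the hypotheses of Item 3, $S\le\frac\delta4\|\Omega\psi\|^2$.*

*Proof.* Let $\psi_k$ be the components of $\psi$ in the eigenspaces of the distinct eigenvalues $\omega_k$. Put $s_k=e^{2i\omega_k\tau}\psi_k^\top\psi_k$. Then
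$$\|u\|^2=\tfrac12\sum_k(\|\psi_k\|^2+\operatorname{Re}s_k),\qquad\|\dot u\|^2=\tfrac12\sum_k\omega_k^2(\|\psi_k\|^2-\operatorname{Re}s_k),$$
and $\langle u,\dot u\rangle=-\frac12\sum_k\omega_k\operatorname{Im}s_k$. This gives the first claim.

Comparing the diagonal of $\frac12(u\dot u^\top+\dot uu^\top)$ with its Frobenius norm gives
$$\sum_ju_j^2\dot u_j^2\le\tfrac12\left(\|u\|^2\|\dot u\|^2+\langle u,\dot u\rangle^2\right),$$
with equality for $d=1$. On averaging the right side, the terms $(\operatorname{Re}s_k)^2$ and $(\operatorname{Im}s_k)^2$ cancel, leaving $\frac18\|\Omega\psi\|^2$.

With rationally independent eigenvalues, the time average equals the average over independent uniform phases. If $O$ is the matrix of eigenvectors, this gives
$$S\le\tfrac14\sum_{j,k,l}O_{jk}^2O_{jl}^2\|\psi_k\|^2\|\psi_l\|^2\omega_l^2\le\tfrac\delta4\|\Omega\psi\|^2.\qquad∎$$

**Proof of Theorem 2.** Put $\varepsilon=\sqrt\alpha$ and normalize as in Section 3.3, so that $g_t=\varepsilon^2\Omega^2y_t$. Let $\psi_t=p_t+i\varepsilon\Omega y_t$, and define $G_t$ with $\kappa=1/2$. Then $G_t=\frac12\|\psi_t\|^2(1+O(\varepsilon))$.

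For small $\varepsilon$ the map $y_t\mapsto\theta_{t+1}$ is invertible for every mask. Since $p_0=0$ and $\beta_{t+1}>0$ for $t\ge1$, it follows from (2) that $\psi_t$ never vanishes. For $t\ge\varepsilon^{-3}$,
$$\begin{aligned}\psi_{t+1}&=e^{i\varepsilon\Omega}\psi_t-\xi_{t+1}\circ g_t+O(\varepsilon^2)\|\psi_t\|,\\ G_{t+1}-G_t&=-\langle p_t,\xi_{t+1}\circ g_t\rangle+O(\varepsilon^2)G_t .\end{aligned}\tag{5}$$

For a quadratic, (J3) is an equality. The last term of (4) and the term discarded in its proof are both $O(\varepsilon^4)G$. Hence
$$E_tG_{t+1}-G_t=(\sigma^2/2-1)\|g_t\|^2+O(\varepsilon^3)G_t .$$
Expanding the logarithm gives $E_t\log(G_{t+1}/G_t)=\varepsilon^2\Psi(\psi_t/\|\psi_t\|)+O(\varepsilon^3)$, where
$$\Psi(\psi)=(\sigma^2-2)\|\Omega\operatorname{Im}\psi\|^2-2\sigma^2\sum_j(\operatorname{Re}\psi)_j^2(\Omega\operatorname{Im}\psi)_j^2 .$$

The function $\tau\mapsto\Psi(e^{i\tau\Omega}\psi)$ is a trigonometric polynomial with a fixed finite set of frequencies. Its average over $[0,T]$ therefore converges, uniformly on the unit sphere, to
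$$\bar\Psi(\psi)=\tfrac12(\sigma^2-2)\|\Omega\psi\|^2-2\sigma^2S(\psi).$$
By Lemma 3, $\bar\Psi\ge c>0$ in Items 1 and 3. In Item 2 the coordinates decouple, so we may take $d=1$. Then $\bar\Psi=(\sigma^2/4-1)\Omega^2<0$.

Fix $T$ so large that the average over $[0,T]$ has the same strict sign uniformly, and let $n=\lfloor T/\varepsilon\rfloor$. The noise in (5) is a martingale difference of size $O(\varepsilon)\|\psi_t\|$. So for $k\le n$, the ratio $\|\psi_{t+k}\|/\|\psi_t\|$ lies between positive constants, and
$$E_t\|\psi_{t+k}-e^{ik\varepsilon\Omega}\psi_t\|^2\le C\varepsilon\|\psi_t\|^2 .$$
For small $\varepsilon$, it follows that $E_t\log(G_{t+n}/G_t)$ is at least $c\varepsilon$ in Items 1 and 3, and at most $-c\varepsilon$ in Item 2. These block increments are bounded. The strong law for martingale differences completes the proof. ∎

### 4.4 Analysis of the Worst Case

The idea behind Theorem 3 is as follows. A pulse travels around a ring of coordinates, and masking leaves a random velocity in each coordinate that it passes. A weak quadratic term turns that velocity into potential energy and is then switched off. When $\sigma^2>1$, the energy released exceeds what the pulse loses. We show that this time-varying description is realized by one convex function.

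**Lemma 4.** *Let $\{Q_s\}$ be quadratics whose Hessians have eigenvalues in $[\mu,h/2]$, where $\mu>0$. Define*
$$\Gamma_{t,s}(y)=Q_t(y)-Q_s(y)-h^{-1}\|\nabla Q_t(y)-\nabla Q_s(y)\|^2 .$$
*Call $(t,y)$ admissible if $\Gamma_{t,s}(y)\ge0$ for all $s$, and suppose some pair is admissible. Then there is a strongly convex $J$ with $h$-Lipschitz gradient such that $J(y)=Q_t(y)$ and $\nabla J(y)=\nabla Q_t(y)$ for all admissible $(t,y)$.*

*Proof.* Define
$$P(x)=\sup_{s,u}\left[Q_s(u)-\tfrac h2\|u-x\|^2\right],\qquad J(y)=\inf_x\left[P(x)+\tfrac h2\|x-y\|^2\right].$$
Taking $u=y$ shows that $J\ge Q_s$ for every $s$. Let $(t,y)$ be admissible, $g=\nabla Q_t(y)$ and $x=y-g/h$. Writing $u=y+e$, we get
$$P(x)+\tfrac h2\|x-y\|^2\le\sup_{s,e}\left[Q_s(y)+\langle\nabla Q_s(y)-g,e\rangle-\tfrac h4\|e\|^2\right]=Q_t(y).$$
So $P$ is proper, and it is a supremum over $s$ of $\mu$-strongly convex quadratics. Its Moreau envelope $J$ is therefore strongly convex with $h$-Lipschitz gradient. Since $J-Q_t$ is nonnegative and vanishes at $y$, the gradients agree there. ∎

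**Proof of Theorem 3.** Take $\alpha=1$ until the last step.

**Step 1: A time-varying model.** Fix $f\in C^\infty(\mathbb R)$, supported in $[1/4,3/4]$, with $\int f''^2=1$. Put $I=\int f'^2$. Because $\sigma^2>1$, we can fix $\vartheta>0$ such that
$$b:=1+2\vartheta I-\sigma^2/2\in(-\tfrac12,\tfrac12). \tag{6}$$
For a large integer $m$, set
$$\lambda=e^{\vartheta/m^2},\quad M=\lceil m^{3/2}\rceil,\quad\omega=\frac\pi{2M},\quad N=m^3,\quad t_0=\lceil m^2\log m\rceil,\quad t_1=t_0+M .$$
In Steps 1–4, constants depend only on $\rho$, and $o(\cdot)$ refers to $m\to\infty$, uniformly in time.

Let $\mathbf e_j$ be the basis vectors of $\mathbb R^N$, with $j$ read modulo $N$. Define
$$U(\tau)=m^{3/2}\sum_{j\ge t_0}f\left(\frac{\tau-j}m\right)\mathbf e_j,\qquad X(\tau)=\lambda^\tau U(\tau),$$
$$c_t=X(t)+\beta_t(X(t)-X(t-1)),\qquad\gamma_t=c_t-X(t+1),$$
$$K_t=\omega^2\sum_{j\ge t_0,\ t-M<j\le t}\mathbf e_j\mathbf e_j^\top,\qquad F_t=\tfrac12Im^2\lambda^{2t},$$
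$$q_t(y)=F_t+\langle\gamma_t,y-c_t\rangle+\tfrac12(y-c_t)^\top K_t(y-c_t).$$
The *model* is iteration (1) started at $0$, with $q_t$ in place of $J$ at time $t$. By induction, $E\theta_t=X(t)$ and $Ey_t=c_t$.

We have $\|U^{(k)}\|=O(m^{2-k})$ and $\|X^{(k)}(\tau)\|=O(m^{2-k})\lambda^\tau$. Since $1-\beta_t=o(m^{-2})$ for $t\ge t_0$, Taylor's formula gives
$$\gamma_t=-X''(t)+o(1/m)\lambda^t. \tag{7}$$

We call the $j$-th terms of $U$ and $K_t$ *visit $j$*. It contributes to $\gamma_t$ only for $j<t<j+m$, and its contribution is $-\lambda^tm^{-1/2}[f''((t-j)/m)+O(1/m)]$. The squares of these contributions sum to $(1+o(1))\lambda^{2j}$.

**Step 2: Fluctuations.** Fix a coordinate. In it, write $\zeta_t=\theta_t-X(t)$ and $\nu_t=\zeta_t-\zeta_{t-1}$, and let $k_t\in\{0,\omega^2\}$ be the entry of $K_t$. Then
$$\nu_{t+1}=\beta_t\nu_t-(1+\xi_{t+1})k_t(\zeta_t+\beta_t\nu_t)-\xi_{t+1}\gamma_t,\qquad\zeta_{t+1}=\zeta_t+\nu_{t+1}. \tag{8}$$
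We call $-\xi_{t+1}\gamma_t$ the *kick* at time $t$. Let $Z_t^j$ be the variance of coordinate $j$ of $y_t$.

**Lemma 5.**

1. *Without kicks, the norm $|\zeta|+M|\nu|$ grows by a factor of at most $Cm^3\lambda^{\ell/2}$ in $\ell$ steps, whatever the masks.*
2. *For all $t,j$, we have $\omega^2Z_t^j\le C\lambda^{2t}$.*
3. *Let $j\ge t_0$ and let $r$ be fixed. Then $\omega^2Z_t^j\lambda^{-2t}$ equals $\sigma^2+o(1)$ if $t=j+M+r$, and $o(1)$ if $t=j+r$.*

*Proof.* A step with $k_t=\omega^2$ multiplies the norm by at most $1+C/M$. A stretch of $\ell$ steps with $k_t=0$ multiplies it by at most $1+\ell/M$. So up to $N$ steps cost a factor $Cm^3$, which is less than $\lambda^{N/2}=e^{\vartheta m/2}$. This proves Item 1.

Consequently, kicks more than $N/2$ steps old contribute at most $Cm^7\lambda^{t-N/4}=o(1)\lambda^t$ to $y_t$. The other kicks belong to a single visit $j$. If $t=j+r$, there are none.

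Let $R_{t,s}$ be the value of $\zeta_t+\beta_t\nu_t$ for the kick-free recursion started from $\zeta=\nu=1$ at time $s+1$. It depends only on masks after $v_{s+1}$. The terms $\xi_{s+1}\gamma_sR_{t,s}$ are therefore orthogonal, and
$$Z_t^j=\sigma^2\sum_{s<t}\gamma_s^2\,ER_{t,s}^2 .$$

Take $j<s<j+m$, and put $\psi=\nu+i\omega\zeta$ in the kick-free recursion. Until time $j+M$ we have $|\psi|=O(1)$ and
$$\psi_{t+1}=e^{i\omega}\psi_t-\xi_{t+1}\omega^2\zeta_t+O(m^{-2}).$$
The martingale terms add up to $O(\omega\sqrt M)$ in $L^2$, and the remainders to $O(M/m^2)$. The total rotation is $\pi/2+O(m/M)$. Hence $\psi_{j+M}=i+O(m^{-1/2})$ in $L^2$.

So $\omega^2ER_{t,s}^2$ is $O(1)$ until time $j+M$, and is $1+o(1)$ at time $j+M+r$. At time $j+M+\ell$, before the next visit, it is at most $C(1+\ell^2/m^4)\le C\lambda^{2\ell}$. Summing over $s$ proves Items 2 and 3. ∎

**Step 3: Admissibility in the mean.** Add an index $*$, with $q_*=0$ and $y_*=0$. For distinct indices $t,s$, put $\Lambda=\lambda^{2\max(t,s)}$, where $*$ is ignored in the maximum. Call a pair *early* if $\min(t,s)<t_1$ and $|t-s|<t_1$, or if it consists of $*$ and a time before $t_1$.

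**Lemma 6.** *There is a constant $H$ such that, for large $m$ and $h=H/m^2$, the family $\{q_t\}$ satisfies $E\Gamma_{t,s}(y_t)\ge c\Lambda$ for all pairs that are not early. Early pairs satisfy $E\Gamma_{t,s}(y_t)\ge-Cm^2\Lambda$.*

*Proof.* Let $t,s$ be times, $r=t-s$, and $\bar r=\min\{|r|,m\}$. Then
$$E(q_t-q_s)(y_t)=F_t-F_s-\langle\gamma_s,c_t-c_s\rangle+\Sigma-\tfrac12(c_t-c_s)^\top K_s(c_t-c_s), \tag{9}$$
where $\Sigma=\frac12\sum_j(K_t-K_s)_{jj}Z_t^j$. Step 1 and Lemma 5 give
$$\|c_t-c_s\|\le Cm\bar r\sqrt\Lambda,\qquad\|\gamma_t-\gamma_s\|\le\frac{C\bar r}m\sqrt\Lambda,\qquad\sum_j|(K_t-K_s)_{jj}|Z_t^j\le C\min\{|r|,M\}\Lambda .$$
So the last term of (9) is $O(\bar r^2\Lambda/m)$. Since $\min\{|r|,M\}\le\bar r^2$, we also have
$$E\|(\nabla q_t-\nabla q_s)(y_t)\|^2\le C\bar r^2\Lambda/m^2. \tag{10}$$
Every term of (9) is $O(m^2\Lambda)$, which settles the early pairs of times. For the others we show that (9) is at least $c\bar r^2\Lambda$. A large $H$ then absorbs (10).

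From time $t_1$ on, inner products of derivatives of $U$ are Riemann sums of smooth compactly supported functions with mesh $1/m$. By Poisson summation, the normalized sums equal their integrals up to $O(m^{-3})$. Thus
$$\|U''\|^2\to1,\qquad\langle U'',U'\rangle\to0,\qquad\|U'\|^2\sim-\langle U'',U\rangle\sim Im^2,$$
and $\langle\gamma_s,c_s\rangle\sim2F_s$ for $s\ge t_1$.

*Large lags, $|r|\ge m$.* If $|r|<t_1$, then $s,t\ge t_1$, and $\gamma_s$ and $c_t$ have disjoint supports. So (9) equals $F_t+F_s+o(m^2\Lambda)$. If $|r|\ge t_1$, then $\lambda^{-|r|}=o(1)$. Among $F_t$, $F_s$, $\langle\gamma_s,c_t\rangle$ and $\langle\gamma_s,c_s\rangle$, those involving the earlier time are then $o(m^2\Lambda)$. In both cases (9) is at least $(I/2-o(1))m^2\Lambda$.

*Intermediate lags, $r_0\le|r|<m$.* Both $F_t-F_s$ and $\Sigma$ are $O(|r|\Lambda)$. Also
$$\gamma_s=-\lambda^s[U''(s)+O(1/m)],\qquad c_t-c_s=\lambda^s[U(t)-U(s)+O(|r|)].$$
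Integration by parts gives
$$-\lambda^{-2s}\langle\gamma_s,c_t-c_s\rangle=\frac{m^2}2\int\left[f'(x+r/m)-f'(x)\right]^2dx+O(|r|)\ge cr^2-C|r| .$$
The inequality holds because $\tau^{-2}\int[f'(x+\tau)-f'(x)]^2dx$ extends to a positive continuous function on $[-1,1]$. This suffices once $r_0$ is a large constant.

*Small lags, $0<|r|<r_0$.* Now
$$c_t-c_s=rX'(s)+\tfrac12(r^2+2r)X''(s)+O(1/m)\lambda^s,$$
and $\lambda^{-2s}\langle X''(s),X'(s)\rangle\to\vartheta I$. The matrix $K_t-K_s$ involves $|r|$ visits that begin between the two times and $|r|$ that end between them. By (7) and Lemma 5,
$$\frac{F_t-F_s}{\lambda^{2s}}\to\vartheta Ir,\qquad-\frac{\langle\gamma_s,c_t-c_s\rangle}{\lambda^{2s}}\to\vartheta Ir+\frac{r^2}2+r,\qquad\frac\Sigma{\lambda^{2s}}\to-\frac{\sigma^2r}2 .$$
The sum is $r^2/2+br\ge(\frac12-|b|)r^2$, which is positive by (6).

*Pairs containing $*$.* The squared gradient terms are $O(\lambda^{2t})$, and the value terms are $O(m^2\lambda^{2t})$. For $t\ge t_1$ we have $Eq_t(y_t)\ge F_t$ and $-q_t(0)\sim F_t$. Again a large $H$ suffices. ∎

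**Step 4: Repairing the early pairs.** Add one more coordinate, with prescribed derivative $d_t=\max\{t_1-t,0\}$ at time $t$. Let $\bar\theta_t,\bar y_t$ be its mean iterates, translated so that $\bar y_{t_1}=0$. They are nonincreasing, and for $t<t_1$,
$$\bar y_t-\bar y_{t+1}=d_t+\beta_{t+1}(\bar\theta_t-\bar\theta_{t+1})\ge ct_1 .$$
For $t\le t_1/2$ this follows from the first term. For larger $t$ it follows from the second, because products of the $\beta_k$ over $t_1/2\le k\le t_1$ are bounded below.

Define
$$\ell_t(y)=\sum_{k=t}^{t_1-1}\left(y-\frac{\bar y_k+\bar y_{k+1}}2\right),$$
with $\ell_t=0$ for $t\ge t_1$ and for $t=*$. Its slope is $d_t$. For this family, $k=|d_t-d_s|$ satisfies
$$E\Gamma_{t,s}\ge k^2(ct_1/2-1/h)\ge k^2,$$
since $t_1\ge m^2\log m$. Every early pair has $k\ge1$ and $\Lambda\le\lambda^{4t_1}\le m^C$.

Replace $\ell_t(y)$ by $B^2\ell_t(y/B)$, multiply the starting value by $B$, and add this function to $q_t$. The quantities $\Gamma$ add across coordinates. Taking $B$ to be a large fixed power of $m$, we obtain a model on $\mathbb R^{N+1}$ with $0<\|\theta_0\|\le m^C$ and
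$$E\Gamma_{t,s}(y_t)\ge c_0\Lambda\quad\text{for all distinct }t,s. \tag{11}$$
Here $c_0>0$ depends only on $\rho$. Item 1 of Lemma 5 also holds for the new coordinate.

**Step 5: Independent copies.** For $Y=(y^{(1)},\dots,y^{(n)})$, define
$$Q_t(Y)=\sum_{k=1}^nq_t(y^{(k)})+\tfrac\mu2\|Y\|^2 .$$
For this family, $\Gamma_{t,s}$ is the sum of its values on the $n$ copies. For large $m$ and small $\mu$ we have $\omega^2+\mu\le h/2$, and $(*,0)$ is admissible by (11). Lemma 4 supplies a function $J$ with minimum $J(0)=0$. As long as $(t,Y_t)$ remains admissible, the algorithm on $J$ coincides with the algorithm on $\{Q_t\}$, which consists of $n$ independent copies.

Let $y_t^\mu$ be one such copy. Let $\tilde y_t$ be the model iterate with $\mu=0$ and all kicks before time $t-R$ deleted. It depends only on $v_{t-R+1},\dots,v_t$. Item 1 of Lemma 5 gives, for all masks and small $\mu$,
$$\|\tilde y_t\|\le C_m\lambda^t,\qquad\|y_t-\tilde y_t\|\le C_m\lambda^{t-R/2},\qquad\|y_t^\mu-y_t\|\le C_m\mu\lambda^t .$$
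For the last bound, regard the masked term $\mu y_t^\mu$ as an additional kick and use induction.

All Hessians are diagonal. Hence $\Gamma_{t,s}(y)/\Lambda$ is an affine function of the coordinates of $\lambda^{-t}y$ and their squares, with coefficients bounded uniformly in $t$ and $s$.

Let $\mathcal B_t$ be the event that the average over the copies of one of these $2(N+1)$ quantities, evaluated at $\tilde y_t$, differs from its mean by more than $\delta$. Choose $\delta$ and $\mu$ small and $R$ large, independently of $n$. By (11), outside $\mathcal B_t$,
$$\Gamma_{t,s}(Y_t)\ge nc_0\Lambda/2\quad\text{for all }s\ne t .$$
Hoeffding's inequality gives $\Pr(\mathcal B_t)\le p:=4(N+1)e^{-c_mn}$.

Let $\pi_t$ be the probability that none of $\mathcal B_0,\dots,\mathcal B_t$ occurs, with $\pi_t=1$ for $t<0$. The event $\mathcal B_t$ is independent of all the events up to time $t-R$, so $\pi_{t-1}-\pi_t\le p\pi_{t-R}$. Take $n$ so large that $4pR\le1$. As in the Lovász local lemma, we get $\pi_t\ge(1-2p)\pi_{t-1}$ by induction, because the inequalities at earlier times imply $\pi_{t-R}\le2\pi_{t-1}$. Thus $\pi_{T-1}\ge(1-2p)^T$.

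We may assume $h\le\rho/2$ and $\mu\le\rho/4$. If none of $\mathcal B_0,\dots,\mathcal B_t$ occurs, convexity gives
$$J(\theta_{t+1})\ge Q_t(Y_t)-\rho^{-1}\|\nabla Q_t(Y_t)\|^2\ge\Gamma_{t,*}(Y_t)\ge nc_0\lambda^{2t}/2 .$$

Finally, take the least sufficiently large $m$ with $H/m^2\le\bar h$, so that $m^2$ is comparable to $1/\bar h$. The starting point has norm $R_0\le\sqrt n\,m^C$. The function $J(R_0\theta)/(\alpha R_0^2)$ has the stated properties. Other dimensions are obtained by adding decoupled quadratic coordinates that start at zero. ∎

**Proof of Theorem 4.**

**Upper bound:** Use the normalization of Section 3.3, with $w=0$ and $h\le1$. We have $y_t=(1-1/a_t)\theta_t+z_t/a_t$. Convexity and the Lipschitz property of $\sqrt J$ give
$$a_t^2J(y_t)\le2a_t(a_t-1)J(\theta_t)+h\|z_t\|^2\le2V_t .$$
By (3),
$$E_tV_{t+1}\le V_t+a_t^2\|g_t\|^2/\rho\le(1+4h/\rho)V_t .$$
The choice $\alpha=1/T$ yields $W_T\le2e^{4/\rho}/T$.

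**Lower bound:** Fix a large constant $K$ and consider three ranges of $\alpha$.

If $\alpha\le K\log T/T$, take $J(\theta)=\mu\theta^2/2$ with $\mu=\min\{1,1/(2\alpha T^2)\}$ and $\theta_0=1$. By induction, $0\le E\theta_{t-1}-E\theta_t\le t\alpha\mu$ for $t\le T$. So $E\theta_T\ge1/2$, and $EJ(\theta_T)\ge\mu/8\ge c/(T\log T)$.

If $K\log T/T<\alpha\le1$, Theorem 3 gives a function with expected error at least $cT^{cK/2-C}\ge c$.

If $\alpha>1$, take $J(\theta)=\theta^2/2$ and $\theta_0=1$. Both $Ey_{t+1}^2$ and $E\theta_{t+1}^2$ are at least $\sigma^2\alpha^2Ey_t^2\ge Ey_t^2$. Hence $EJ(\theta_T)\ge1/2$. ∎

## 5 Conclusions

Steepest descent tolerates any positive updating rate, but Nesterov's method does not. With at most a quarter of the components, it diverges in the mean on every smooth strongly convex function, whatever the step size. Quadratics require more than a third, although their sample paths can converge at rates down to a fifth. Acceleration on all smooth convex functions is impossible below a half.

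Several questions remain open. We have not shown that the bounds of Theorem 1 are sharp for $0<\kappa<1/2$, or that $1/4$ is the largest rate forcing divergence for every function. The function in Theorem 3 depends on the step size, and we do not claim that its divergence is almost sure. The logarithm in Theorem 4 and the worst-case rate at $\rho=1/2$ are also unsettled.
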